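# Exactness of the Convex Relaxed Continuous Potts Model When at Most Three Labels Interact

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies when the simplex relaxation of the continuous Potts model, with Euclidean total variation and bounded data, has a binary minimizer. Bae, Yuan and Tai stated sufficient conditions in terms of the number of labels that attain the pointwise minimum in the dual model, and left open the case of more than two. We work on Lipschitz domains with vanishing first Betti number, such as boxes in any dimension. For three labels we give a necessary and sufficient condition: the relaxation is exact if and only if its value equals that of a second, explicit convex model. Thresholding that model then solves the Potts model. For continuous data we also give a dual condition that allows any number of tied labels. It requires that, almost everywhere, no three tied labels have saturated dual fields that positively span a plane. It applies to any number of labels, provided the set where the dual solution lets labels vary separates into finitely many pieces with at most three labels each. The number three is optimal: for four or more labels, the published claim that at most two minimums imply exactness is false on every domain.

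**Keywords** Convex relaxation · Potts model · Duality · Total variation · Exactness

## 1 Introduction

The Potts model divides a domain into $n$ regions by minimizing a data cost plus the perimeters of the regions. Zach et al. (2008) and Lellmann et al. (2009) made the problem convex by letting the vector of characteristic functions range over the unit simplex. The relaxation is called *exact* if it has a binary minimizer, which then solves the Potts model globally. For $n=2$ it is always exact (Nikolova et al. 2006).

For $n\ge3$, Bae et al. (2011) approached exactness through a dual solution $p^*$. Their Theorem 1 says that a relaxed minimizer uses at $x$ only the labels that minimize $f_i(x)+\operatorname{div}p_i^*(x)$. Exactness follows if the minimum is always unique (their Proposition 1). Their Proposition 2 asserts exactness if there are at most two minimums, and larger ties are left as an open problem. Bae and Merkurjev (2017) state the same two conditions on graphs.

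Other work gives approximation bounds or changes the model. Lellmann et al. (2013) carried the rounding of Kleinberg and Tardos (2002) to the continuum, obtaining a factor 2 for nonnegative data. Chambolle et al. (2012) studied a tighter relaxation. Exact convex formulations are known for other regularizers, with linearly ordered labels (Ishikawa 2003; Pock et al. 2008) or with four regions under a condition on the data (Bae and Tai 2015). We know of no earlier dual condition for the continuous simplex relaxation that allows three minimums.

### 1.1 Contributions and Organization

The first two results assume that the first Betti number of the domain vanishes.

- Theorem 1 gives, for continuous data, a dual condition with no bound on the number of minimums. For $n\ge4$ it needs a separation hypothesis (H), which is automatic for $n=3$. Under (H) it also proves the two-minimum condition for bounded data.
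- Theorem 2 characterizes exactness for three labels and bounded data. It recovers a global optimum by convex optimization in every exact instance.
- Theorem 3 shows that Proposition 2 of Bae et al. (2011) is false for $n\ge4$. It is also false for $n=3$ on every smooth domain whose first Betti number is not zero.

The main step is to show that, under these conditions, the interfaces of a suitable relaxed minimizer cannot end inside the domain. They are then the derivatives of height functions, which can be thresholded without loss.

Section 2 presents the models and the theorems. Section 3 contains the main step and proves Theorem 2. Section 4 gives the counterexamples. Theorem 1 is proved in the appendix.

## 2 Continuous Potts Model and Three Convex Models

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with Lipschitz boundary, $n\ge3$, $\alpha>0$ and $f_1,\dots,f_n\in L^\infty(\Omega)$. We use standard facts on $BV$ from Ambrosio et al. (2000), and write $Dv=\nabla v\,dx+D^sv$.

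Let $b_1(\Omega)$ be the first Betti number, which vanishes if $\Omega$ is simply connected. If $b_1(\Omega)=0$, every curl-free vector distribution on $\Omega$ is a gradient, by de Rham's theorem. By the Poincaré inequality, a curl-free finite vector measure is then the derivative of a function in $BV(\Omega)$.

### 2.1 Primal and Dual Models

Let $\triangle_+$ be the unit simplex in $\mathbb R^n$ and $S=BV(\Omega;\triangle_+)$. The primal model is

$$\min_{u\in S}E^P(u)=\int_\Omega f\cdot u\,dx+\alpha\sum_{i=1}^n|Du_i|(\Omega).\tag{1}$$

The minimum is attained, by compactness in $BV$. The Potts model is the restriction of (1) to binary $u$.

Let $C_\alpha$ consist of the fields $q$ with $|q|\le\alpha$, $\operatorname{div}q\in L^1(\Omega)$ and zero normal trace. The last condition means that $\int_\Omega\phi\operatorname{div}q=-\int_\Omega q\cdot\nabla\phi$ for all $\phi\in C^1(\mathbb R^N)$. The dual model is

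$$\sup_{p_i\in C_\alpha}E^D(p)=\int_\Omega\min_i\,(f_i+\operatorname{div}p_i)\,dx.\tag{2}$$

For bounded $v\in BV(\Omega)$, $q\in C_\alpha$ and open $B\subset\Omega$,

$$\int_\Omega v\operatorname{div}q\le-\int_\Omega q\cdot\nabla v+\|q\|_{L^\infty(B)}|D^sv|(B)+\alpha|D^sv|(\Omega\setminus B).\tag{3}$$

To see this, extend $v$ to a bounded $BV$ function on $\mathbb R^N$ with $|Dv|(\partial\Omega)=0$, take its mollifications as $\phi$, and pass to the limit.

By (3) and the definition of total variation, $\sup_p\int u\cdot(f+\operatorname{div}p)$ equals $E^P(u)$ on $S$ and is infinite for other measurable $u:\Omega\to\triangle_+$. All such $u$ form a weak-$*$ compact convex set. The minimax theorem (Fan 1953) therefore gives $\sup E^D=\min E^P$. We do not claim that the supremum is always attained.

Given a maximizer $p^*$ of (2), let

$$\mathcal T(x)=\operatorname*{arg\,min}_i\,\big(f_i(x)+\operatorname{div}p_i^*(x)\big).$$

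Call label $i$ *frozen* at $x$ if one of the following holds on some ball $B\subset\Omega$ about $x$:

- $i\notin\mathcal T$ a.e. in $B$;
- $\mathcal T=\{i\}$ a.e. in $B$;
- $\|p_i^*\|_{L^\infty(B)}<\alpha$.

Let $\Sigma_i$ be the relatively closed set where $i$ is not frozen. Part (i) of the next lemma is Theorem 1 of Bae et al. (2011).

**Lemma 1** *Let $u$ minimize (1) and $p^*$ maximize (2). Then:*

*(i) $u_i(x)=0$ for a.e. $x$ with $i\notin\mathcal T(x)$;*

*(ii) $i\in\mathcal T(x)$ and $p_i^*(x)=-\alpha\nabla u_i(x)/|\nabla u_i(x)|$ for a.e. $x$ with $\nabla u_i(x)\ne0$;*

*(iii) $Du_i$ is supported in $\Sigma_i$.*

*Proof* Put $d_i=f_i+\operatorname{div}p_i^*$. For every ball $B\subset\Omega$, (3) shows that $0=E^P(u)-E^D(p^*)$ is at least

$$\sum_i\Big[\int_\Omega u_i(d_i-\min_jd_j)+\int_\Omega(\alpha|\nabla u_i|+p_i^*\cdot\nabla u_i)+(\alpha-\|p_i^*\|_{L^\infty(B)})|D^su_i|(B)\Big].$$

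All terms are nonnegative, so all vanish. This gives (i). It also gives (ii), since $\nabla u_i=0$ a.e. on $\{u_i=0\}$. In the first two frozen cases, $u_i$ equals $0$ or $1$ on $B$. In the third, $\nabla u_i$ and $D^su_i$ both vanish on $B$. □

### 2.2 Lifted Model

Let $n=3$. Consider $h_0,\dots,h_3\in BV(\Omega)$ with

$$h_0\le h_1\le h_2\le h_3=h_0+1,$$

and define $u(h)\in S$ by $u_k=h_k-h_{k-1}$. The *lifted model* is the convex problem

$$\min_hE^L(h)=\int_\Omega f\cdot u(h)\,dx+2\alpha\sum_{k=1}^3|Dh_k|(\Omega).\tag{4}$$

It represents the labels as three arcs of a circle with moving endpoints. This is the construction for ordered labels (Ishikawa 2003; Pock et al. 2008), applied to the universal cover of a cycle of three labels. For related treatments of circle-valued maps, see Dávila and Ignat (2003) and Cremers and Strekalovskiy (2013).

We threshold as in systematic sampling (Madow 1949):

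$$\chi_k^t=\lfloor h_k+t\rfloor-\lfloor h_{k-1}+t\rfloor,\qquad t\in[0,1).\tag{5}$$

These are nonnegative integers with sum one, so $\chi^t$ is binary. For an open set $O$ and $g\in BV(O)$,

$$\int_0^1\lfloor g+t\rfloor\,dt=g,\qquad\int_0^1|D\lfloor g+t\rfloor|(O)\,dt=|Dg|(O).\tag{6}$$

The second identity is the coarea formula, because $|D\lfloor g+t\rfloor|(O)=\sum_{m\in\mathbb Z}\operatorname{Per}(\{g\ge m-t\};O)$.

**Proposition 1** *Problem (4) has a minimizer. For every minimizer $h$ and a.e. $t$,*

$$\min E^P\le E^P(\chi^t)\le\min E^L.$$

*Proof* Adding a common constant to the $h_k$, we may assume $\int_\Omega h_0=0$. Existence then follows from the Poincaré inequality and compactness. The functions $h_k^t=\lfloor h_k+t\rfloor$ are admissible for a.e. $t$, and $\int_0^1E^L(h^t)\,dt=E^L(h)$ by (6). Hence a.e. $h^t$ is a minimizer. The triangle inequality gives $E^P(u(h^t))\le E^L(h^t)$. □

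### 2.3 Global Optimums of the Relaxed Model

We say that $p^*$ has a *tripod* at $x$ if there are $i,j,k\in\mathcal T(x)$ such that $p_i^*(x),p_j^*(x),p_k^*(x)$ all have length $\alpha$, are pairwise linearly independent, and satisfy

$$a\,p_i^*(x)+b\,p_j^*(x)+c\,p_k^*(x)=0\quad\text{for some }a,b,c>0.$$

There is no tripod where at most two labels tie. However many labels tie, there is also none if at most two of their fields have length $\alpha$, or if those of length $\alpha$ are all parallel or all lie in an open half-space bounded by a hyperplane through the origin.

The separation hypothesis is the following.

**(H)** *The set $\Sigma_1\cup\dots\cup\Sigma_n$ is a union of finitely many disjoint relatively closed sets, each of which meets at most three of the $\Sigma_i$.*

It always holds for $n=3$, and it places no bound on the size of $\mathcal T(x)$.

**Theorem 1** *Let $b_1(\Omega)=0$, and let $p^*$ be a maximizer of (2) that satisfies (H).*

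*(a) Suppose that $f$ is continuous in $\Omega$ and that the set where $p^*$ has a tripod is Lebesgue null. Then the relaxation is exact. Moreover, every minimizer of (1) is an average $\int_0^1\chi^t\,dt$ of binary minimizers.*

*(b) Suppose that $\mathcal T(x)$ has at most two elements for a.e. $x$. Then the relaxation is exact, with no continuity assumption on $f$.*

The proof is given in the appendix. For three labels there is a complete characterization, which needs no dual maximizer.

**Theorem 2** *Let $n=3$ and $b_1(\Omega)=0$. The following are equivalent:*

*(i) the relaxation is exact;*

*(ii) $\min E^L=\min E^P$;*

*(iii) some minimizer of (1) satisfies $u_1u_2u_3=0$ a.e.*

*If $f$ is continuous in $\Omega$, they are also equivalent to:*

*(iv) some minimizer of (1) satisfies $\operatorname{rank}\nabla u\le1$ a.e.*

*When these conditions hold, (5) turns every minimizer of (4) into a global minimizer of the Potts model, for a.e. $t$.*

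Neither the number three in (H) nor the assumption on $\Omega$ can be relaxed.

**Theorem 3** *Suppose that $n\ge4$, or that $n=3$, $\partial\Omega$ is smooth and $b_1(\Omega)\ne0$. Then there are bounded data for which the relaxation is not exact, although (2) has a smooth maximizer with exactly two minimums at every point. There are also smooth data with these properties, if "every point" is replaced by "almost every point".*

Thus, on smooth domains and for $n\ge3$, the two-minimum condition implies exactness for all bounded data if and only if $n=3$ and $b_1(\Omega)=0$.

A restricted form of that condition survives for every $n$. Suppose the functions $f_i+\operatorname{div}p_i^*$ are continuous and have at most two minimums at *every* point. Then the sets $\{\mathcal T=\{i,j\}\}$, $i<j$, are relatively closed and disjoint. Only $i$ and $j$ can be unfrozen on such a set, and all labels are frozen elsewhere. So (H) holds, and Theorem 1(b) applies when $b_1(\Omega)=0$.

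## 3 Structure of Relaxed Minimizers

### 3.1 A Smoothing Estimate

Let $u$ minimize (1), and put $\mu=\sum_i|Du_i|$ and $M=\max_i\|f_i\|_\infty$. Fix an even mollifier $\rho\ge0$, supported in the unit ball and positive on $\overline B_{1/2}$. At points farther than $r$ from $\partial\Omega$, define

$$e_r=\sum_{i=1}^n\big(|Du_i|*\rho_r-|Du_i*\rho_r|\big)\ge0.$$

This is the total variation saved by smoothing at scale $r$. We bound it by comparing $u$ with an average of its inner variations. Competitors of this kind were used by Valkonen (2015) and by Chambolle and Łasica (2023) to study jump sets in denoising.

**Lemma 2** *For every compact $K\subset\Omega$,*

$$\limsup_{r\to0}\frac1r\int_Ke_r\,dx\le\frac M\alpha\,\mu(K).$$

*If $f$ is continuous in $\Omega$, the left side is zero.*

*Proof* Take $\varphi\in C_c^\infty(\Omega;[0,1])$ equal to one near $K$. For small $y\in\mathbb R^N$, the map $\Phi_y(x)=x+\varphi(x)y$ is a diffeomorphism of $\Omega$. Define

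$$u^y=u\circ\Phi_y^{-1},\qquad w=\int u^{rz}\rho(z)\,dz,\qquad\lambda_i=\int|Du_i^{rz}|\,\rho(z)\,dz.$$

Then $w\in S$, and $|Dw_i|\le\lambda_i$ as measures.

Write $Du_i=\sigma_i|Du_i|$. A change of variables gives

$$|Du_i^y|(\Omega)=\int_\Omega|(\operatorname{cof}D\Phi_y)\sigma_i|\,d|Du_i|=\int_\Omega|\sigma_i+\ell_i(y)|\,d|Du_i|,$$

where $\ell_i(y)=(y\cdot\nabla\varphi)\sigma_i-(y\cdot\sigma_i)\nabla\varphi$ is linear in $y$. We have $|\sigma_i+\ell_i|\le1+\sigma_i\cdot\ell_i+|\ell_i|^2/2$. The linear term averages to zero because $\rho$ is even. Hence $\sum_i\lambda_i(\Omega)\le\mu(\Omega)+Cr^2$, with $C$ independent of $r$.

For small $r$, we have $u^{rz}(x)=u(x-rz)$ near $K$. So $\sum_i(\lambda_i-|Dw_i|)=e_r\,dx$ there. This measure is nonnegative on all of $\Omega$, and $E^P(u)\le E^P(w)$. Therefore

$$\int_Ke_r\le Cr^2+\mu(\Omega)-\sum_i|Dw_i|(\Omega)\le Cr^2+\frac1\alpha\int_\Omega f\cdot(w-u).\tag{7}$$

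It remains to estimate the data term. For $\psi\in C^1(\Omega)$, direct differentiation gives

$$\frac{d}{ds}\big[(\psi\circ\Phi_{sy})\det D\Phi_{sy}\big]=\operatorname{div}\big(\varphi\,(\psi\circ\Phi_{sy})\,y\big).$$

Multiplying by $u_i$ and integrating, we obtain

$$\int_\Omega\psi\,(u_i^y-u_i)\,dx=-\int_0^1\!\!\int_\Omega\varphi\,(\psi\circ\Phi_{sy})\,y\cdot dDu_i\,ds.\tag{8}$$

By uniform approximation on $\operatorname{supp}\varphi$, (8) holds for all continuous $\psi$. In particular, $\|u_i^y-u_i\|_{L^1}\le|y|\int\varphi\,d|Du_i|$. The last integral in (7) is thus at most $rM\int\varphi\,d\mu$. Letting $r\to0$ and then $\varphi\downarrow1_K$ proves the first claim.

If $f$ is continuous, take $\psi=f_i$ and $y=rz$ in (8), and average over $z$. Since $\int z\rho(z)\,dz=0$, we may replace $f_i\circ\Phi_{srz}$ by $f_i\circ\Phi_{srz}-f_i$. This tends to zero uniformly on $\operatorname{supp}\varphi$, so the last integral in (7) is $o(r)$. □

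### 3.2 The Interface Measures Are Curl-Free

We consider two kinds of minimizers:

- **(A)** $f$ is continuous in $\Omega$, and $\operatorname{rank}\nabla u\le1$ a.e.;
- **(B)** every $u_i$ takes values in $\{0,\frac12,1\}$.

**Proposition 2** *Let $u$ minimize (1) and satisfy (A) or (B). Let $O\subset\Omega$ be an open set on which $Du_i=0$ for $i>3$. Then there are curl-free finite vector measures $\omega_1,\omega_2,\omega_3=\omega_0$ on $O$ such that*

$$Du_k=\omega_k-\omega_{k-1},\qquad|Du_k|=|\omega_k|+|\omega_{k-1}|,\qquad k=1,2,3.\tag{9}$$

*Proof* *Step 1: construction.* Write $Du_k=\xi_k\mu$ on $O$, so that $\xi_1+\xi_2+\xi_3=0$. These three vectors are parallel $\mu$-a.e. For the absolutely continuous part of $\mu$, this is assumed in (A), and in (B) that part vanishes. For the singular part it is the theorem of Alberti (1993): for every $BV$ map, $dDu/d|Du|$ has rank one $|D^su|$-a.e.

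Hence the points $s_0=s_3=0$, $s_1=\xi_1$ and $s_2=\xi_1+\xi_2$ are collinear. Let $m$ be the middle one, and set $\omega_k=(s_k-m)\mu$. The point $m$ lies on each segment $[s_{k-1},s_k]$, which gives (9).

The $\omega_k$ differ by gradients, so they have a common curl

$$\Theta_{jl}=\partial_j\omega_k^l-\partial_l\omega_k^j,\qquad k=1,2,3.$$

We must show that $\Theta=0$.

*Step 2: one of the three measures is locally small.* Fix $x\in O$ farther than $r$ from $\partial O$, and put $a_k=(|\omega_k|*\rho_r)(x)$. Choose unit vectors $v_k$ with

$$|Du_k*\rho_r|(x)=v_k\cdot(Du_k*\rho_r)(x),$$

and put $v_4=v_1$. By (9),

$$e_r(x)=\sum_{k=1}^3\big[2a_k-(v_k-v_{k+1})\cdot(\omega_k*\rho_r)(x)\big]\ge\sum_{k=1}^3\big(2-|v_k-v_{k+1}|\big)a_k.$$

The coefficients on the right are nonnegative. Also

$$\sum_k|v_k-v_{k+1}|^2=9-|v_1+v_2+v_3|^2\le9,$$

so $\sum_k|v_k-v_{k+1}|\le3\sqrt3$. As $6-3\sqrt3>\frac12$, we conclude that

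$$\min_ka_k\le2e_r(x).\tag{10}$$

*Step 3: estimate of the curl.* Let $\eta$ be a mollifier supported in $B_{1/2}$, and choose $L$ with $|\nabla\eta|\le L\rho$. For each $k$,

$$|\Theta_{jl}*\eta_r|(x)=|\omega_k^l*\partial_j\eta_r-\omega_k^j*\partial_l\eta_r|(x)\le\frac Lr\,a_k.$$

We may choose $k$ separately at each $x$. By (10), every $\psi\in C_c^\infty(O)$ satisfies

$$|\langle\Theta_{jl},\psi\rangle|\le2L\|\psi\|_\infty\limsup_{r\to0}\frac1r\int_{\operatorname{supp}\psi}e_r.\tag{11}$$

In case (A), Lemma 2 now gives $\Theta=0$. (This step is in the spirit of the mollification argument of Constantin et al. 1994.)

*Step 4: case (B).* By (11) and Lemma 2, $\Theta_{jl}$ is a finite measure with $|\Theta_{jl}|\le(2LM/\alpha)\mu$. Since $u$ takes finitely many values, $Du$ consists of its jump part. So $\mu$, and hence $|\Theta_{jl}|$, vanishes on $\mathcal H^{N-1}$-null sets.

By Step 1, $2\omega_0=\theta\,\nu_u\,\mathcal H^{N-1}$ on the jump set of $u$, with $\theta$ integer valued. Thus $2\omega_0$ defines an integer rectifiable $(N-1)$-current in $O$, whose boundary has components $\pm2\Theta_{jl}$.

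The boundary rectifiability theorem (Simon 1983, Theorem 30.3) states that if the boundary of an integer rectifiable current has locally finite mass, then that boundary is integer rectifiable. Hence $\Theta$ is concentrated on a countably $(N-2)$-rectifiable set. Such a set is $\mathcal H^{N-1}$-null, so $\Theta=0$. □

### 3.3 Three Labels and Triple Junctions

The next lemma is the usual half-integrality argument of combinatorial optimization, written for $BV$ functions.

**Lemma 3** *If a minimizer of (1) has at most two nonzero components a.e., then some minimizer satisfies (B).*

*Proof* For $0<t<1$, put $u_i^t=\frac12(1_{\{u_i>t\}}+1_{\{u_i\ge1-t\}})$. Zero components stay zero. If $u_i+u_j=1$, then $1_{\{u_i>t\}}+1_{\{u_j\ge1-t\}}=1$. So $u^t$ takes values in $\triangle_+$. The coarea formula gives $\int_0^1E^P(u^t)\,dt\le E^P(u)$, and therefore a.e. $u^t$ is a minimizer. □

*Proof of Theorem 2* A binary minimizer satisfies (iii) and (iv). Proposition 1 shows that (ii) implies (i) and the final assertion.

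Now assume (iii), or assume (iv) with $f$ continuous. Using Lemma 3 in the first case, we have a minimizer $u$ that satisfies (B) or (A). Apply Proposition 2 with $O=\Omega$. Since $b_1(\Omega)=0$, there is $h_0\in BV(\Omega)$ with $Dh_0=\omega_0$.

Set $h_k=h_0+u_1+\dots+u_k$. Then $h$ is admissible in (4), $u(h)=u$ and $Dh_k=\omega_k$. By (9), $2\sum_{k=1}^3|Dh_k|=\sum_k|Du_k|$. Hence $E^L(h)=E^P(u)$, and (ii) follows from Proposition 1. □

Proposition 2 also gives a necessary condition for exactness, for every $n$ and with no assumption on $b_1(\Omega)$.

**Corollary 1** *Let $u$ be a binary minimizer of (1), and let $B\subset\Omega$ be a ball in which only the labels $1,2,3$ occur. Suppose the interface between labels $1$ and $2$ in $B$ lies in a relatively closed Lebesgue null set $\Gamma$ with $B\setminus\Gamma$ connected. Then this interface has zero area.*

*Proof* By (9), $|\omega_1|=\frac12(|Du_1|+|Du_2|-|Du_3|)$, which is the area measure of the interface. Since $\omega_1$ is curl-free, $\omega_1=Dg$ in $B$ for some $g$. This function is constant on $B\setminus\Gamma$, hence a.e. in $B$. So $\omega_1=0$. □

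In particular, the relaxation is never exact if an optimal planar partition has a triple junction, where three regions are separated by three smooth arcs ending at one point. This agrees with the nonbinary relaxed solution reported in the triple junction experiment of Bae et al. (2011).

## 4 Counterexamples

### 4.1 A General Construction

Let $A_1,\dots,A_n\subset\Omega$ cover every point exactly twice, and let each be bounded in $\Omega$ by a smooth hypersurface of finite area, possibly empty. Let $p_i\in C_\alpha$ be smooth on $\overline\Omega$. Suppose that $p_i$ is $\alpha$ times the outer normal on $\Omega\cap\partial A_i$, and that $|p_i|<\alpha$ elsewhere in $\Omega$. Define

$$f_i=-\operatorname{div}p_i+w_i,\qquad w_i=1_{\Omega\setminus A_i}.$$

Then $E^D(p)=0$, and there are exactly two minimums at every point. For $v\in S$, integration by parts gives

$$E^P(v)=\sum_i\int_\Omega w_iv_i\,dx+\sum_i\Big(\alpha|Dv_i|(\Omega)+\int_\Omega p_i\cdot dDv_i\Big).$$

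Every term is nonnegative, and all vanish for $v_i=\frac121_{A_i}$. So $p$ maximizes (2). The $i$th bracket is at least $\int(\alpha-|p_i|)\,d|Dv_i|$. Hence every minimizer $v$ satisfies

$$v_i=0\text{ a.e. outside }A_i,\qquad v_i\text{ is locally constant in the interior of }A_i.\tag{12}$$

For smooth data, take instead a smooth $w_i\ge0$ with zero set $\overline{A_i}$. The same conclusions hold, with two minimums almost everywhere. To prove Theorem 3, it remains to choose the $A_i$ so that no binary $v$ satisfies (12).

### 4.2 Four or More Labels

Choose a closed ball of center $x_0$ and radius $3\delta$ in $\Omega$, and write $x=x_0+\delta r\theta$ with $|\theta|=1$. Let $a,b$ be nonzero smooth functions from the unit sphere to $[0,1]$, with disjoint supports. Define the subsets of $\Omega$

$$A_1=\{r<1+a(\theta)\},\qquad A_2=\{r<1+b(\theta)\},$$

$$A_3=\{r\ge1\},\qquad A_4=\{r\ge1+a(\theta)+b(\theta)\}.$$

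For $i>4$, take $A_i=\emptyset$ and $p_i=0$. Every point lies in exactly two of the sets. For $i\le4$, let $p_i=\alpha\beta(\delta_i)\nabla\delta_i$. Here $\delta_i$ is the signed distance to $\Omega\cap\partial A_i$, negative in $A_i$, and $\beta$ is a smooth cutoff with small support that equals one only at zero.

The interiors of $A_1,\dots,A_4$ are connected. By (12), a minimizer has the form $v_i=c_i1_{A_i}$. The sets $A_1\cap A_2$, $A_1\cap A_3$, $A_2\cap A_3$ and $A_3\cap A_4$ have positive measure, so

$$c_1+c_2=c_1+c_3=c_2+c_3=c_3+c_4=1.$$

Thus $c_1=\dots=c_4=\frac12$. The minimizer is unique and is not binary.

The example locates the gap in the proof of Proposition 2 of Bae et al. (2011). That proof thresholds $u_k$ on the set where $k$ ties with one other label, and leaves $u_k$ unchanged elsewhere. The result need not be a level set of $u_k$, so the coarea argument does not apply to it.

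### 4.3 Three Labels on a Domain with $b_1\ne0$

Since $b_1(\Omega)\ne0$, there is a smooth map $\vartheta:\overline\Omega\to\mathbb R/\mathbb Z$ that has degree one on some loop in $\Omega$. Composing with a smooth map that collapses a thin boundary collar along the normals, we may assume that $\partial_{\mathbf n}\vartheta=0$ on $\partial\Omega$.

By Sard's theorem and compactness, the regular values of $\vartheta$ form a dense open set. Choose three of them. They cut the circle into half-open arcs $J_1,J_2,J_3$, with indices taken modulo 3. Put

$$A_i=\Omega\setminus\vartheta^{-1}(J_i),\qquad p_i=\alpha\,\beta_i(\vartheta)\frac{\nabla\vartheta}{|\nabla\vartheta|}.$$

Here $\beta_i$ is smooth and supported in the regular values. It equals $1$ at the initial point of $J_i$ and $-1$ at the final point, and $|\beta_i|<1$ elsewhere. The assumptions of Sect. 4.1 hold.

Suppose a binary $v$ satisfies (12). In the interior of $\vartheta^{-1}(J_i)$ its label is $i+\sigma$, where $\sigma=\pm1$ is locally constant. When $\vartheta$ passes from $J_i$ to $J_{i+1}$, the component $v_{i+2}$ does not change. If it equals one, $\sigma$ changes from $-1$ to $1$. If it equals zero, $\sigma$ changes from $1$ to $-1$.

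A loop of degree one, made transversal to the three levels, crosses each of them an odd number of times. So $\sigma$ changes sign an odd number of times along a closed loop, which is impossible. This completes the proof of Theorem 3. □

### 4.4 Three Labels on a Disk

The conditions of Theorem 2 can fail even for Lipschitz data. Divide the unit disk into three equal sectors $R_k$. Let $\chi_k=1_{R_k}$ and $f_k=\lambda\operatorname{dist}(\cdot,R_k)$. We claim that the relaxation is not exact for any sufficiently large $\lambda$.

Otherwise Theorem 2 gives $\min E^L\le E^P(\chi)=6\alpha$ along a sequence $\lambda\to\infty$. A subsequence of normalized minimizers of (4) converges in $L^1$ to some $h$ with

$$u(h)=\chi,\qquad2\sum_{k=1}^3|Dh_k|(\Omega)\le6=\sum_k|D\chi_k|(\Omega).$$

This forces $|D\chi_k|=|Dh_k|+|Dh_{k-1}|$ for all $k$. So $|Dh_1|$ is the length measure on the radius between $R_1$ and $R_2$. A single radius does not disconnect the disk, so $h_1$ is constant, a contradiction.

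## 5 Conclusions

For three labels and bounded data on a domain with $b_1(\Omega)=0$, exactness is equivalent to the equality of two convex minimum values, and every exact instance is solved by thresholding. On such domains, with continuous data and a dual maximizer satisfying (H), ties of any size can obstruct exactness only through tripods. With four labels, two minimums at each point can already obstruct it.

We do not know whether the continuity of $f$ is needed in Theorem 1(a) and Theorem 2(iv). Estimate (10) uses the strict convexity of the Euclidean norm, and we make no claim for grid discretizations.

## Appendix: Proof of Theorem 1

Let $F_1,\dots,F_m$ be the sets in (H). For each $a$, choose a set $I_a$ of three labels containing every $i$ for which $\Sigma_i$ meets $F_a$. Choose disjoint open neighborhoods $O_a\subset\Omega$ of the $F_a$, and put $O_0=\Omega\setminus\bigcup_aF_a$. By Lemma 1(iii), every minimizer $u$ has $Du=0$ on $O_0$, and $Du_i=0$ on $O_a$ for $i\notin I_a$.

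*Step 1: choice of $u$.* In case (a), let $u$ be any minimizer. At a.e. $x$, at most three of the vectors $\nabla u_i(x)$ are nonzero, and their sum is zero. If $\operatorname{rank}\nabla u(x)\ge2$, then exactly three are nonzero, and they are pairwise independent. For a.e. such $x$, Lemma 1(ii) shows that their labels lie in $\mathcal T(x)$, that their dual fields have length $\alpha$, and that $\sum_i|\nabla u_i|\,p_i^*=0$. This is a tripod. Hence $u$ satisfies (A).

In case (b), Lemmas 1(i) and 3 give a minimizer $u$ that satisfies (B).

It suffices to write $u$ as an average of binary minimizers. Form a graph whose vertices are the connected components of $O_0,\dots,O_m$. Its edges are the components $W$ of the sets $O_0\cap O_a$, $a\ge1$, each joining the two vertices that contain it. The graph is countable, and no point of $\Omega$ lies in three vertices.

*Step 2: local thresholding.* For each vertex $V$ we construct binary functions $\chi_V^t$ on $V$, $t\in[0,1)$, with

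$$\int_0^1\chi_V^t\,dt=u,\qquad\int_0^1\sum_i|D\chi^t_{V,i}|(V)\,dt\le\sum_i|Du_i|(V).\tag{13}$$

On each edge at $V$, the function $\chi_V^t$ will be independent of $x$ and a step function of $t$.

If $V$ is a component of $O_0$, then $u$ is constant on $V$. Divide $[0,1)$ into intervals of lengths $u_i$, and use label $i$ on the $i$th interval.

Let $V$ be a component of $O_a$ with $a\ge1$, and renumber the labels so that $I_a=\{1,2,3\}$. Proposition 2 gives measures $\omega_k$ on $O_a$. By (9) they are supported in $F_a$, so their extensions by zero are curl-free in $\Omega$. Choose $h_0$ with $Dh_0=\omega_0$, and put $h_k=h_0+u_1+\dots+u_k$. Then $Dh_k=\omega_k$ on $V$.

The components $u_i$ with $i>3$ are constant on $V$, and so is $s=u_1+u_2+u_3$. For $t\in[0,s)$, set

$$\chi_{V,k}^t=\Big\lfloor\frac{h_k+t}s\Big\rfloor-\Big\lfloor\frac{h_{k-1}+t}s\Big\rfloor,\qquad k=1,2,3,$$

with the other components zero. Divide $[s,1)$ among the labels $i>3$ into intervals of lengths $u_i$. Then (13) follows from (6), applied to $h_k/s$, and from (9). On an edge at $V$ all the $h_k$ are constant, which gives the step function property.

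*Step 3: the graph has no cycles.* Let $W\subset O_0\cap O_a$ be an edge. Take $\zeta\in C^\infty(\Omega)$ equal to one near $F_a$ and to zero near $\Omega\setminus O_a$. Define

$$g_0=1_W\zeta\ \text{ on }O_0,\qquad g_a=1_W(\zeta-1)\ \text{ on }O_a,\qquad g_b=0\ \text{ on }O_b\quad(b\ne0,a).$$

These functions are smooth, because $\Omega\cap\partial W\subset F_a\cup(\Omega\setminus O_a)$. They differ by one on $W$ and agree on every other edge. Their gradients therefore define a curl-free field on $\Omega$, which equals $\nabla G$ for some $G$.

For each $j$, the function $G-g_j$ is constant on each component of $O_j$. These constants differ across $W$ and agree across every other edge. So $W$ lies on no cycle.

*Step 4: gluing.* On an edge, the two adjacent families are step functions of $t$ with the same distribution of labels, by (13). One is therefore obtained from the other by rearranging finitely many subintervals of $[0,1)$. Such a rearrangement preserves (13) and the step function property.

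Choose a root in each tree of the graph. Working outward, rearrange $t$ at each vertex so that its family agrees with that of its parent on their common edge. Outside a countable set of $t$, the families now define a binary function $\chi^t$ on $\Omega$, and $\int_0^1\chi^t\,dt=u$.

The components of $O_0$ contribute no variation, and the other vertices are disjoint. Summing (13) gives

$$\int_0^1E^P(\chi^t)\,dt\le E^P(u)=\min E^P.$$

Hence $\chi^t$ minimizes (1) for a.e. $t$. □
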